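# The Pareto Frontier of Spectral Group Excess Risk Bounds in Overparameterized Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A model trained by stochastic gradient descent (SGD) can serve some groups much worse than the population. We ask whether another algorithm could offer better guarantees. We study linear regression with unit noise and a unit-ball parameter shared by all groups. A group is not shown to the learner and may lie inside or outside the population. It is described by the eigenvalues of its covariance $H_m$ and a constant $p$ with $pH_m\preceq H$, where $H$ is the population covariance.

We prove that every algorithm that outputs a weight vector has a single cutoff $k$ with the following property. For all group spectra and all $p$ at once, its worst-case risk is at least a constant times an explicit function $\Psi_k$ of the two spectra. Under a fourth moment condition, SGD followed by a projection attains $\Psi_k$. For guarantees that must hold over all populations with $\|x\|\le1$, every such algorithm is dominated, up to a universal constant, by plain averaged SGD with one constant stepsize. Nonlinear predictors cannot improve on the order of $\inf_k\Psi_k$. However, one nonlinear predictor that knows $H$ attains $\inf_k\Psi_k+1/(pN)$ for all spectra simultaneously from $N$ samples, up to a factor $\log N$ that is necessary in general.

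## 1 Introduction

The theory of SGD in overparameterized linear regression mostly concerns the population that supplies the training data [2, 3]. Subramonian, Sagun, Chang and Sun [1] asked how SGD treats an arbitrary group, either a part of that population (intra-population) or a distribution outside it (extra-population). They proposed a bound in terms of the eigenspectra of the group and the population, and left its tightness open. Their broader question was how much of a group's poor generalization is caused by SGD in particular.

An analysis of SGD alone cannot settle that question. Consider a hospital network that fits one linear risk score, which will later be used on rare patient groups and at new clinics. Changing the stepsize helps some kinds of groups and hurts others. The network would like to know whether reweighting, robust optimization or a method not yet invented could avoid this compromise. A minimax theorem for one kind of group does not answer this, since the same model must serve them all. One has to describe every combination of guarantees that can be achieved.

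We give that description for spectral guarantees. These are worst-case over a shared unit-ball parameter and over all groups, intra- or extra-population, with given eigenvalue bounds and $pH_m\preceq H$. Our upper and lower bounds match when a fourth moment constant, which acts as a signal-to-noise ratio, is bounded.

- For algorithms that output a weight vector, the Pareto frontier is, up to constants, an explicit one-parameter family (Theorem 1).
- For guarantees that hold over all bounded populations, the parameter is the stepsize of plain SGD (Theorem 2).
- We determine the worst-case group risk of SGD for every pair of spectra and every stepsize in the standard stable range (Theorem 3).
- The compromise can be avoided at a logarithmic cost if the predictor may be nonlinear, or if only intra-population groups matter. Both constructions use knowledge of the population's features (Theorem 4).

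## 2 Related work

**Group risk of SGD** Zou et al. [2] give sharp population bounds for averaged SGD, recently refined for tail averaging in [3]. Wu et al. [4] bound the risk of SGD under covariate shift for a given pair of covariance matrices. The use of von Neumann's inequality to obtain a group bound from eigenvalues alone comes from [1]. Spectral truncation is known to dominate ridge regression up to a constant when there is no shift [5]. We compare truncation and SGD with all algorithms.

**Minimax theory of covariate shift** The minimax risk for a known target covariance is studied in [6, 7, 8], and [8] also gives sufficient conditions for SGD to attain it. Ma, Pathak and Wainwright [9] is the closest work to ours. They show that tuned kernel ridge regression is minimax up to a logarithm under a bounded likelihood ratio, for regular target eigenvalues and a worst-case source. They also show that norm-constrained least squares is not. Wang [10] tunes ridge regression with unlabeled target data. We use covariance domination, which admits more groups than a bounded likelihood ratio. Our lower bounds hold for each population and each group spectrum, and Theorem 1 describes the trade-off between spectra.

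**Trade-offs between risks** General bias-variance lower bounds appear in [11], and a trade-off between global and pointwise risk in [12]. Our proofs use the identity behind the van Trees inequality [13], Lepski's method [14] and the constrained risk argument of Brown and Low [15].

**Fair machine learning** Our learners see no group labels, as in [16]. Multi-group learning [17, 18] instead starts from a given family of subsets and lets each have its own best predictor.

## 3 Problem setup

Features lie in a separable Hilbert space of dimension $d\le\infty$ and have population law $P$. Write $H=\mathbb E_P[xx^T]=\sum_i\lambda_iv_iv_i^T$ with $\lambda_1\ge\lambda_2\ge\dots>0$, discarding the kernel of $H$ if there is one. Set $\lambda_i=0$ for $i>d$. Let $\Pi_k$ project onto the span of $v_1,\dots,v_k$.

A *learner* maps $N\ge2$ independent population samples to a predictor $\hat f$. It may be randomized, have unlimited computation and know $P$. It is *proper* if $\hat f=\langle\hat w,\cdot\rangle$, where $\hat w$ may have any norm and may depend on the data in any way. The learner $\mathrm{SGD}_\gamma$ is

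$$w_0=0,\qquad w_t=w_{t-1}-\gamma(\langle w_{t-1},x_t\rangle-y_t)x_t,\qquad \bar w_N=\frac1N\sum_{t=0}^{N-1}w_t .$$

A group $m$ has feature law $P_m$ and uncentered covariance $H_m$. It is *intra-population with share $p$* if $pP_m\le P$. With $w^*$ the population optimum, its excess risk is

$$\mathcal E_m=\mathbb E\,\mathbb E_{x\sim P_m}\big(\hat f(x)-\langle w^*,x\rangle\big)^2 .$$

Section 4.1 treats groups with their own optimum. Outside Section 5, the symbols $\lesssim$ and $\gtrsim$ hide universal constants.

## 4 Main results

**Assumption 1 (Fourth moment condition)** $\mathbb E_P[\|x\|^2xx^T]\preceq\tau H$ for some $\tau\ge1$, and $\operatorname{tr}H<\infty$.

This implies $\operatorname{tr}H\le\tau$. It holds with $\tau=1$ if $\|x\|\le1$, and with $\tau=\max\{1,\alpha\operatorname{tr}H\}$ under the condition used in [1, 2].

**Assumption 2 (Signal and noise conditions)** $y=\langle w^*,x\rangle+\xi$, where $\|w^*\|\le1$, $\mathbb E[\xi x]=0$ and $\mathbb E[\xi^2xx^T]\preceq H$.

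The *Gaussian model* is the case in which $\xi\sim\mathcal N(0,1)$ is independent of $x$. Other radii and noise levels reduce to these by rescaling, which changes $\tau$.

**Assumption 3 (Coverage condition)** The group has a *type* $(p,\mu)$, where $p\in(0,1]$ and $\mu_1\ge\mu_2\ge\dots\ge0$. This means that $pH_m\preceq H$ and $\lambda_j(H_m)\le\mu_j$ for all $j$.

Every intra-population group with share $p$ satisfies $pH_m\preceq H$. So do many extra-population groups.

**Assumption 4 (Stepsize condition)** SGD is run with $\gamma\le1/\tau$.

The *profile* $\mathcal R_P(\mathcal A;p,\mu)$ of a learner $\mathcal A$ is the supremum of $\mathcal E_m$ over all label laws satisfying Assumption 2 and all groups of type $(p,\mu)$. It is the best bound on $\mathcal A$ that depends on the group only through its type. For integers $0\le k\le d$, define

$$\Psi_k(p,\mu)=\underbrace{\min\Big\{\mu_1,\frac{\lambda_{k+1}}p\Big\}}_{B_k}+\underbrace{\frac1N\sum_{j=1}^k\min\Big\{\frac1p,\frac{\mu_j}{\lambda_{k+1-j}}\Big\}}_{V_k}.$$

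Call $H$ *$\kappa$-regular*, for $\kappa\ge1$, if every $1\le k\le d$ satisfies

$$\sum_{i\ge k}\lambda_i\le\kappa q_k\lambda_k,\qquad q_k=\#\{i\le k:\lambda_i\le\kappa\lambda_k\}.$$

Power laws with exponent above one and exponentially decaying spectra are regular.

**Theorem 1 (The frontier)** Let $P$ satisfy Assumption 1.

(a) For every proper learner $\mathcal A$ there is a single $k$ such that

$$\mathcal R_P(\mathcal A;p,\mu)\ge\tfrac1{44}\,\Psi_k(p,\mu)\qquad\text{for all types }(p,\mu).$$

(b) For every $k$, the profile of $\Pi_k\bar w_N$ with $\gamma=1/\tau$ is at most $44\tau\Psi_k$.

(c) If $H$ is $\kappa$-regular, then for every $k$ the profile of $\mathrm{SGD}_\gamma$ with $\gamma=1/\max\{\tau,N\lambda_{k+1}\}$ is at most $42\kappa^2\tau\Psi_k$.

When a guarantee must hold for all bounded populations, neither projection nor regularity is needed. Let $\mathcal R_*=\sup_P\mathcal R_P$, taken over all $P$ supported in the unit ball of $\ell_2$.

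**Theorem 2 (Plain SGD dominates every proper learner)** For every proper learner $\mathcal A$, even one that is told $P$, there is a single $\gamma\in\{0,\frac1N,\frac2N,\dots,1\}$ such that

$$\mathcal R_*(\mathrm{SGD}_\gamma;p,\mu)\lesssim\mathcal R_*(\mathcal A;p,\mu)\qquad\text{for all types }(p,\mu).$$

The next result gives a tight bound of the kind sought in [1].

**Theorem 3 (The profile of SGD)** Let Assumption 1 hold and $0<\gamma\le1/\tau$. Put $k^*=\#\{i:\lambda_i\ge1/(\gamma N)\}$ and

$$\mathrm{EffectiveBias}=\sup_{i\le d}\ \min\Big\{\mu_1,\frac{\lambda_i}p\Big\}\min\Big\{1,\frac1{\gamma N\lambda_i}\Big\}^2,$$

$$\mathrm{EffectiveVar}=V_{k^*}+N\gamma^2T_{k^*},\qquad T_k=\sum_{j\ge1}\lambda_{k+j}\min\Big\{\mu_j,\frac{\lambda_{k+j}}p\Big\}.$$

For every type, $\mathcal R_P(\mathrm{SGD}_\gamma;p,\mu)$ lies between $\frac1{45}$ and $20\tau$ times $\mathrm{EffectiveBias}+\mathrm{EffectiveVar}$.

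Finally, let $\Psi_*=\inf_k\Psi_k$ and $\Phi=\Psi_*+1/(pN)$.

**Theorem 4 (Arbitrary predictors)** Let $P$ satisfy Assumption 1.

(a) Every learner, proper or not, has $\mathcal R_P(\mathcal A;p,\mu)\ge2^{-11}\Psi_*(p,\mu)$ for every type.

(b) One improper learner, using only $H$, $\tau$ and the data, has profile $\lesssim\tau\log N\cdot\Phi$ for all types simultaneously.

(c) One proper learner, using $P$, has $\mathcal E_m\lesssim\tau\log N\cdot\Phi(p,\mu)$ for all types and all intra-population groups of share $p$ and type $(p,\mu)$, under Assumption 2.

(d) For all large $N$ there is a $P$ with $\tau=1$ on which every learner has $\mathcal E_m\gtrsim\log N\cdot\Phi(p,\mu)$ for some Gaussian model and some such intra-population group.

All proofs are in Appendix A.

### 4.1 Interpreting the frontier

1. *Why one parameter suffices.* A proper learner that is nearly unbiased on the top $k$ eigenspace must pay the variance $V_k$. One that is noticeably biased on the top $k+1$ eigenspace pays $B_k$ on a rank-one group pointing along its bias. The cutoff is where the first behavior gives way to the second.

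2. *The minimax risk.* By Theorems 1(b) and 4(a), $\Psi_*$ is the minimax risk for each type when $\tau$ is bounded. The sum $V_k$ pairs the group's largest eigenvalues with the smallest retained population eigenvalues, and coverage caps each term at $1/p$. Some coverage is necessary: if $d=\infty$, then $\Psi_*\to\mu_1$ as $p\to0$, which is the guarantee of the zero predictor.

3. *Intra- and extra-population groups differ.* The risk of a weight vector depends on a group only through $H_m$. Even so, Theorem 4(c) shows that the compromise in Theorem 1 disappears, up to a logarithm and the term $1/(pN)$, if only subpopulations of share $p$ are counted.

4. *Groups with their own optimum.* Suppose the group's optimum is any $w_m^*$ with $\|w_m^*-w^*\|\le\delta$. Then every profile becomes $\mathcal R_P+\delta^2B_0$, up to a factor 2. The upper bound is the triangle inequality. For the extra term in the lower bound, take the extra-population group $x=\sqrt{B_0}\,v_1$ with $w_m^*=w^*\pm\delta v_1$. So the comparisons between learners in Theorems 1 and 2 persist.

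Theorem 1 of [1] has no term like $\delta^2B_0$, and it needs one when $w_m^*\ne w^*$. If $x=1$ and two equal groups have $y=1$ and $y=-1$, that bound tends to zero, although $\bar w_N\to0$ and $w_m^*=\pm1$.

## 5 Results for concrete spectra

These examples follow from the theorems and involve no simulation. Constants may depend on $\tau$ and on the constants in the decay laws.

**Power laws** Let $\lambda_i\asymp i^{-a}$ and $\mu_j\asymp j^{-b}$ with $a,b>1$. When $pk^a\ge1$,

$$\Psi_k\asymp\frac1{pk^a}+\frac{\min\{k,(pk^a)^{1/b}\}}{pN},$$

and otherwise $B_k\asymp1$. The minimax risk is therefore

$$\Psi_*\asymp\min\big\{1,\ p^{-1}N^{-a/(a+1)},\ (pN)^{-b/(b+1)}\big\}.$$

Plain SGD attains the second term with $\gamma\asymp N^{-1/(a+1)}$ and the third with $\gamma\asymp(pN)^{-1/(b+1)}$. In the last regime, a less well covered group needs a larger stepsize.

**The cost of being optimal for the population** Let a proper learner have worst-case population excess risk $\varepsilon$. This is its profile at the type $(1,\lambda)$, where $V_k\ge k/(2N)$. Its cutoff thus satisfies $k\le88N\varepsilon$. Hence, for any population spectrum and every type,

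$$\mathcal R_P(\mathcal A;p,\mu)\ge\tfrac1{44}\min\big\{\mu_1,\ \lambda_{1+\lfloor88N\varepsilon\rfloor}/p\big\}.$$

Take $a=b=2$ and $p=N^{-2/3}$. Every proper learner with the optimal population rate $N^{-2/3}$ then has constant risk on some group of this type, while SGD with a larger stepsize guarantees $N^{-2/9}$. The same gap was shown in [9] for constrained least squares under a bounded likelihood ratio. Under coverage it holds for every population-optimal proper learner.

**An irregular population** Let $d=N$, $\tau=1$, $\lambda_1=N^{-2/3}$ and $\lambda_2=\dots=\lambda_N=1/(2N)$. At the type $(1,\lambda)$ we have $\Psi_1\asymp1/N$. Theorem 3 bounds the profile of SGD below by a constant times

$$N^{-2/3}\min\{1,\gamma^{-2}N^{-2/3}\}+\gamma^2\gtrsim N^{-2/3}.$$

So Theorem 1(c) does need a condition on $H$.

## 6 Discussion and conclusion

Among proper learners with spectral guarantees over all bounded populations, the disparities of SGD are not a defect of the algorithm. Any other choice can be matched, up to a constant and for all types at once, by changing the stepsize. Larger gains require something further, such as a nonlinear predictor, knowledge of the group, or attention to subpopulations only.

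Our bounds are worst-case over the parameter and the group's eigenvectors, and they do not rank algorithms on an individual instance. They lose a factor $\tau$, so the high signal-to-noise regime remains open. We also do not know whether Theorem 4(c) can be achieved efficiently.

## References

[1] A. Subramonian, L. Sagun, K.-W. Chang, Y. Sun. Group excess risk bound of overparameterized linear regression with constant-stepsize SGD. TSRML, 2022.

[2] D. Zou, J. Wu, V. Braverman, Q. Gu, S. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. COLT, 2021.

[3] Q. Zhao, X. Li, Q. Gu. Settling the burn-in gap: Sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383.

[4] J. Wu, D. Zou, V. Braverman, Q. Gu, S. Kakade. The power and limitation of pretraining-finetuning for linear regression under covariate shift. NeurIPS, 2022.

[5] P. Dhillon, D. Foster, S. Kakade, L. Ungar. A risk comparison of ordinary least squares vs ridge regression. JMLR, 2013.

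[6] Q. Lei, W. Hu, J. Lee. Near-optimal linear regression under distribution shift. ICML, 2021.

[7] R. Pathak, M. Wainwright, L. Xiao. Noisy recovery from random linear observations: Sharp minimax rates under elliptical constraints. Ann. Statist., 2024.

[8] Y. Liu, H. Zhang, Q. Chen, C. Fang. Optimal algorithms in linear regression under covariate shift: On the importance of precondition. arXiv:2502.09047.

[9] C. Ma, R. Pathak, M. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. Ann. Statist., 2023.

[10] K. Wang. Pseudo-labeling for kernel ridge regression under covariate shift. arXiv:2302.10160.

[11] A. Derumigny, J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. Ann. Statist., 2023.

[12] T. Cai, M. Low, L. Zhao. Trade-offs between global and local risks in nonparametric function estimation. Bernoulli, 2007.

[13] R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.

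[14] O. Lepski, E. Mammen, V. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness. Ann. Statist., 1997.

[15] L. Brown, M. Low. A constrained risk inequality with applications to nonparametric functional estimation. Ann. Statist., 1996.

[16] T. Hashimoto, M. Srivastava, H. Namkoong, P. Liang. Fairness without demographics in repeated loss minimization. ICML, 2018.

[17] C. Tosh, D. Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML, 2022.

[18] N. Bergam, S. Deng, D. Hsu. A one-inclusion graph approach to multi-group learning. arXiv:2603.23208.

[19] R. Ahlswede, P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. Ann. Probab., 1976.

# A Proofs of the main results

We write $\mathcal R$ for the profile under discussion. The sequence $B_k$ is non-increasing and $V_k$ is non-decreasing. Separating the term $j=1$ in $V_{k+1}$ gives, for $k<d$,

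$$\frac{B_k}{N\lambda_{k+1}}\le V_{k+1}\le V_k+\frac{B_k}{N\lambda_{k+1}}.\tag{1}$$

For a given $k$, we will use the weights

$$g_{k+1-j}=\min\{\lambda_{k+1-j}/p,\ \mu_j\},\qquad j=1,\dots,k.\tag{2}$$

A group with covariance $\sum_{i\le k}g_iv_iv_i^T$ has type $(p,\mu)$, and $\sum_{i\le k}g_i/(N\lambda_i)=V_k$.

## A.1 Bias-variance decomposition

Put $\nu=1/(\gamma N)$ and $h(\lambda)=\min\{1/\lambda,\lambda/\nu^2\}$. The following calculation is standard in substance [2].

**Lemma 1** Under Assumptions 1, 2 and 4, $\mathbb E\bar w_N-w^*=-\phi(H)w^*$, where $\phi(\lambda)/\min\{1,\nu/\lambda\}\in[1-e^{-1},1]$. Moreover $\operatorname{Cov}(\bar w_N)\preceq10\tau h(H)/N$. In the Gaussian model, $\operatorname{Cov}(\bar w_N)\succeq h(H)/(21N)$.

**Proof** The error $\eta_t=w_t-w^*$ obeys $\eta_t=(I-\gamma x_tx_t^T)\eta_{t-1}+\gamma\xi_tx_t$, and $\mathbb E(I-\gamma xx^T)^2\preceq I-\gamma H$. Split $\eta_t$ into a noiseless iterate started at $-w^*$ and a noisy iterate started at zero. By induction the first has second moment at most $I$. The second has mean zero, so by induction its second moment is at most $\gamma(I-\gamma H)+\gamma^2H=\gamma I$. Hence $\mathbb E\eta_t\eta_t^T\preceq4I$.

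Now write $\eta_t=(I-\gamma H)\eta_{t-1}+\gamma\zeta_t$, where $\zeta_t$ is $(\xi_t-\langle x_t,\eta_{t-1}\rangle)x_t$ minus its conditional mean given the past. These are martingale differences with

$$\mathbb E\zeta_t\zeta_t^T\preceq2H+8\,\mathbb E[\|x\|^2xx^T]\preceq10\tau H .$$

In the Gaussian model $\xi_tx_t$ is uncorrelated with the rest of $\zeta_t$, so $\mathbb E\zeta_t\zeta_t^T\succeq H$.

With $Q_j=\gamma\sum_{i=0}^{j-1}(I-\gamma H)^i$,

$$\bar w_N-w^*=-\nu Q_Nw^*+\frac1N\sum_{j=1}^{N-1}Q_j\zeta_{N-j}.$$

The eigenvalue of $Q_j$ at $v_i$ lies between $1-e^{-1}$ and $1$ times $\min\{1/\lambda_i,\gamma j\}$. This gives the mean and the upper bound. For the lower bound, use $\min\{1/\lambda,\gamma j\}\ge(j/N)\min\{1/\lambda,1/\nu\}$ and $\sum_{j<N}(j/N)^2\ge N/8$. ∎

## A.2 Bounding the bias and variance errors

Coverage allows us to cap each term in von Neumann's trace inequality.

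**Lemma 2** Let $F=\sum_if_iv_iv_i^T$ be trace class with $0\le f_i\le1/\lambda_i$. For any group of type $(p,\mu)$,

$$\operatorname{tr}(H_mF)\le2\sum_j\min\{1/p,\ \mu_j\lambda_j(F)\}.$$

In particular, $\operatorname{tr}(H_mH^{-1}\Pi_k)\le2NV_k$.

**Proof** Let $C=F^{1/2}H_mF^{1/2}$. Coverage gives $C\preceq I/p$. Apply the singular value inequality $s_{2j-1}(XY)\le s_j(X)s_j(Y)$ to $H_m^{1/2}F^{1/2}$. It gives $\lambda_{2j}(C)\le\lambda_{2j-1}(C)\le\mu_j\lambda_j(F)$. Sum over $j$. ∎

**Proof of Theorem 3** By Lemma 1,

$$\mathcal E_m=\|\phi(H)w^*\|_{H_m}^2+\operatorname{tr}\big(H_m\operatorname{Cov}(\bar w_N)\big).$$

Split $w^*$ into its coordinates with $\mu_1\le\lambda_i/p$ and the rest. Use $H_m\preceq\mu_1I$ on the first part and $H_m\preceq H/p$ on the second. The triangle inequality bounds the bias error by $2\,\mathrm{EffectiveBias}$.

For any $k$, we have $h(H)\preceq H^{-1}\Pi_k+\nu^{-2}H(I-\Pi_k)$. The compression of $H_m$ to the range of $I-\Pi_k$ has $j$-th eigenvalue at most $\min\{\mu_j,\lambda_{k+j}/p\}$. So von Neumann's inequality gives $\operatorname{tr}(H_mH(I-\Pi_k))\le T_k$. Together with Lemma 2, for every $k$,

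$$\mathcal R\le2\,\mathrm{EffectiveBias}+10\tau\big(2V_k+N\gamma^2T_k\big).\tag{3}$$

Taking $k=k^*$ proves the upper bound.

For the lower bound, apply Lemma 1 in the Gaussian model to three kinds of groups.

- The covariance $\min\{\mu_1,\lambda_i/p\}v_iv_i^T$, with $w^*=v_i$, gives $\mathcal R\ge\mathrm{EffectiveBias}/3$.
- The weights (2) with $k=k^*$ give $\mathcal R\ge V_{k^*}/21$.
- The diagonal covariance with entry $\min\{\mu_j,\lambda_{k^*+j}/p\}$ at $v_{k^*+j}$ gives $\mathcal R\ge N\gamma^2T_{k^*}/21$.

Adding these gives the constant $45$. ∎

**Proof of Theorem 1(b)** For $\gamma=1/\tau$ we have $\phi(\lambda)^2\le\tau/(N\lambda)$. Lemma 1 then gives

$$\mathbb E\big[\Pi_k(\bar w_N-w^*)(\bar w_N-w^*)^T\Pi_k\big]\preceq\frac{11\tau}NH^{-1}\Pi_k.\tag{4}$$

Also $\|(I-\Pi_k)w^*\|_{H_m}^2\le B_k$. By Lemma 2, $\mathcal E_m\le44\tau V_k+2B_k$. ∎

**Proof of Theorem 1(c)** Here $\nu=\max\{\tau/N,\lambda_{k+1}\}$. The terms of EffectiveBias with $i>k$ are at most $B_k$. Those with $i\le k$ are at most $B_k$ if $\nu=\lambda_{k+1}$, and at most $\frac\tau N\min\{\mu_1/\lambda_k,1/p\}\le\tau V_k$ otherwise. So $\mathrm{EffectiveBias}\le\tau\Psi_k$.

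If $k=d$, then $T_k=0$. Otherwise put $\lambda=\lambda_{k+1}$, $q=q_{k+1}$ and $c_j=\min\{1/p,\mu_j/\lambda\}$. The $c_j$ are non-increasing, so regularity gives

$$\frac{T_k}{\lambda^2}\le\sum_jc_j\frac{\lambda_{k+j}}\lambda\le\sum_{j\le q}c_j+\kappa qc_q\le2\kappa\sum_{j\le q}c_j\le2\kappa^2NV_{k+1}.$$

The last step uses $\lambda_{k+2-j}\le\kappa\lambda$ for $j\le q$. Since $\lambda\le\nu$ and $N\nu\ge1$, inequality (1) yields

$$N\gamma^2T_k\le2\kappa^2\frac{\lambda^2}{\nu^2}\Big(V_k+\frac{B_k}{N\lambda}\Big)\le2\kappa^2\Psi_k.$$

Substitute both bounds in (3). ∎

## A.3 Every proper learner has a cutoff

Let $\mathbb E_w$ denote expectation in the Gaussian model with parameter $w$. Coordinates refer to the basis $(v_i)$. Call a proper learner *nearly unbiased at level $k$* if, for every $w$ in the unit ball of the range of $\Pi_k$, the vector $\Pi_k\hat w$ is integrable and

$$\|\mathbb E_w\Pi_k\hat w-w\|\le\frac1{2\pi}.$$

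Every learner is nearly unbiased at level $0$.

**Lemma 3** If a learner is nearly unbiased at level $k$, then for all $g_1,\dots,g_k\ge0$,

$$\sup_{\|w\|\le1}\mathbb E_w\sum_{i\le k}g_i(\hat w_i-w_i)^2\ge\frac W4,\qquad W=\sum_{i\le k}\frac{g_i}{N\lambda_i}.$$

**Proof** Call the left side $R$. We may assume $R<\infty$ and $W>0$. Sums below run over indices with $g_i>0$. Put $\omega_i=g_i/(N\lambda_iW)$, so that $\sum_i\omega_i=1$. Draw these coordinates of $w$ independently, with densities

$$\rho_i(t)=\omega_i^{-1/2}\cos^2\big(\pi t/(2\sqrt{\omega_i})\big),\qquad|t|\le\sqrt{\omega_i},$$

and set the others to zero. Then $\|w\|\le1$.

The prior score $U_i=(\log\rho_i)'(w_i)$ has $\mathbb EU_i^2=\pi^2/\omega_i$. The likelihood score $S_i=\sum_t\xi_t\langle x_t,v_i\rangle$ has $\mathbb ES_i^2=N\lambda_i$. Integrating by parts in $w_i$ with the data fixed gives

$$\mathbb E[(\hat w_i-w_i)(S_i+U_i)]=1.$$

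Fubini's theorem applies because $R<\infty$. Multiply by $\omega_i$ and sum:

$$1=\mathbb E\sum_i\omega_i(\hat w_i-w_i)S_i+\mathbb E\sum_i\omega_i(\hat w_i-w_i)U_i .$$

By Cauchy–Schwarz, the first term is at most $\big(R\sum_i\omega_i^2N\lambda_i/g_i\big)^{1/2}=\sqrt{R/W}$. In the second, $U_i$ depends only on $w$, so conditioning on $w$ replaces the error by the bias. That term is therefore at most $\frac1{2\pi}\big(\sum_i\omega_i^2\mathbb EU_i^2\big)^{1/2}=\frac12$. Hence $R\ge W/4$. ∎

**Proof of Theorem 1(a)** By Lemma 3 with the weights (2), a learner that is nearly unbiased at level $k$ has $\mathcal R\ge V_k/4$ for every type.

Suppose that for some $k<d$ the learner is nearly unbiased at level $k$ but not at level $k+1$. Then there are $w$ in the unit ball and a unit vector $u$ in the range of $\Pi_{k+1}$ with

$$\mathbb E_w\langle u,\hat w-w\rangle^2\ge\frac1{4\pi^2}.$$

Indeed, take $u$ along the bias, or along a non-integrable coordinate if there is one. A group with covariance $B_kuu^T$ has type $(p,\mu)$, because $pB_kuu^T\preceq\lambda_{k+1}\Pi_{k+1}\preceq H$. So $\mathcal R\ge B_k/(4\pi^2)$, and $\Psi_k\le(4+4\pi^2)\mathcal R\le44\mathcal R$.

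Otherwise the learner is nearly unbiased at every level. If $d<\infty$, take $k=d$, for which $B_d=0$. If $d=\infty$, take any $k$ with $N\lambda_{k+1}\le1$. Then (1) gives $\Psi_k\le2V_{k+1}\le8\mathcal R$.

In every case, $k$ does not depend on the type. ∎

## A.4 Matching a learner with a stepsize

**Proof of Theorem 2** Let $P^{(r)}$ be uniform on $r$ orthonormal vectors, so that $d=r$ and every $\lambda_i=1/r$. Let $k_r$ be the cutoff of $\mathcal A$ on $P^{(r)}$ from Theorem 1(a). Define

$$b_r=\min\Big\{\mu_1,\frac1{rp}\Big\},\qquad u_r=\frac1N\sum_{j\le r}\min\Big\{\frac1p,\ r\mu_j\Big\}.$$

If $k_r=r$, then $44\mathcal R_*(\mathcal A)\ge u_r$. Otherwise $44\mathcal R_*(\mathcal A)\ge b_r$.

Suppose no $r\le N$ has $k_r=r$, and take $\gamma=0$. The zero predictor has profile at most $b_1\le44\mathcal R_*(\mathcal A)$.

Otherwise let $r\le N$ be the largest index with $k_r=r$, and take $\gamma=r/N$. Then $u_r\le44\mathcal R_*(\mathcal A)$. Also $b_r\le88\mathcal R_*(\mathcal A)$, since $b_r\le2b_{r+1}$ when $r<N$, and $b_N\le u_N$.

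Now fix any $P$ on the unit ball. Since $\nu=1/r$, Lemma 1 bounds the bias error of SGD by $b_r$. Moreover

$$h(H)\preceq rI,\qquad\operatorname{tr}h(H)\le r^2,\qquad\operatorname{tr}(Hh(H))\le r.$$

If $r\mu_r\ge1/p$, coverage gives $\operatorname{tr}(H_mh(H))\le r/p=Nu_r$. If not, split the sum in Lemma 2 at $j=r$ to get

$$\operatorname{tr}(H_mh(H))\le2(Nu_r+r^2\mu_r)\le4Nu_r.$$

Hence $\mathcal R_*(\mathrm{SGD}_\gamma)\le b_r+40u_r\lesssim\mathcal R_*(\mathcal A)$. ∎

## A.5 A lower bound for arbitrary predictors

**Proof of Theorem 4(a)** Assume $\mu_1>0$ and $\mathcal R<\infty$. Let $k\ge1$ be the first index with $V_k\ge B_k$, and put $\beta=\min\{V_k,B_{k-1}\}$. Then $\Psi_k\le2V_k$ and $\Psi_{k-1}\le2B_{k-1}$, so $\Psi_*\le2\beta$. It suffices to show $\mathcal R\ge\beta/1024$.

Take the weights (2), and let

$$J=\{i:0<g_i<\beta/512\},\qquad J'=\{i:g_i\ge\beta/512\},\qquad W=\sum_{i\in J}\frac{g_i}{N\lambda_i}.$$

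We use the Gaussian model with $w_i=\epsilon_i\sqrt{\omega_i}$, for independent uniform signs $\epsilon_i$. Unspecified $\omega_i$ are zero.

*Case 1: $W<\beta/2$.* Then $\sum_{J'}g_i/(N\lambda_i)\ge\beta/2$. On $J'$ set $\omega_i=c/(N\lambda_i)$, with $c\le1/256$ chosen so that $\sum_{J'}g_i\omega_i=\beta/512$. This forces $\sum_i\omega_i\le1$.

Use the centered Gaussian group with covariance $\sum_{J'}g_iv_iv_i^T$. Projecting $\hat f$ onto linear functions in $L^2(P_m)$ does not increase its risk, so we may take it to be proper. Flipping one sign changes the data law by Kullback–Leibler divergence $2c$, hence by total variation at most $1/2$. The two-point bound in each coordinate gives $\mathcal R\ge\frac12\sum_ig_i\omega_i=\beta/1024$.

*Case 2: $W\ge\beta/2$.* Since $g_k=B_{k-1}\ge\beta$, the nonempty set $J$ lies in $\{1,\dots,k-1\}$. By (1) and the choice of $k$,

$$B_{k-1}>V_{k-1}\ge B_{k-1}/(N\lambda_{k-1}),$$

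so $N\lambda_i>1$ on $J$. For $i\in J$ set

$$\omega_i=\frac{g_i}{N\lambda_iW},\qquad M=\frac{\sqrt\beta}4,\qquad\theta_i=\Big(\frac{2M^2}{N\lambda_iW}\Big)^{1/2}\le\frac12 .$$

Then $\|w\|=1$. Given $\epsilon$, define two groups by $x=\sum_J\sqrt{g_i/2}\,z_iv_i$, where the $z_i$ are independent signs. In group 0 they are uniform. In group 1, $\mathbb Ez_i=\theta_i\epsilon_i$, so that $\mathbb Ex=Mw$.

Both groups satisfy

$$H_m\preceq M^2ww^T+\tfrac12\sum_Jg_iv_iv_i^T.$$

This is at most $H/p$, because $M^2\le\lambda_k/(16p)$. Its top eigenvalue is at most $\beta\le\mu_1$. The weights on $J$ are bounded by distinct terms of $\mu_2,\mu_3,\dots$, so rank-one interlacing bounds its $j$-th eigenvalue by $\mu_j$ for $j\ge2$. Both groups therefore have type $(p,\mu)$.

Let $Y$ consist of the training data and the learner's randomness, and let $\mathbb P_s$ be the law of $(z,Y)$ under group $s$. Then $\mathbb P_0$ is the product of the marginals of $\mathbb P_1$. We use the strong data processing inequality [19]: passing a sign through a binary symmetric channel of correlation $\theta$ multiplies its mutual information with any variable independent of the channel noise by at most $\theta^2$. With the chain rule,

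$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=I(z;Y)\le\sum_iI(z_i;Y,\epsilon_{-i})\le\sum_i\theta_i^2I(\epsilon_i;Y\mid\epsilon_{-i}).$$

Comparing with the data law at $w_i=0$ gives $I(\epsilon_i;Y\mid\epsilon_{-i})\le N\lambda_i\omega_i/2$. So the divergence is at most $M^2/W\le1/8$, and the total variation is at most $1/4$.

In group $s$, given $\epsilon$, the variable $\langle w,x\rangle$ has mean $sM$ and variance at most $\sum_i\omega_ig_i/2\le\beta/1024$. Thus $\mathbb E_s(\hat f(x)-sM)^2\le2\mathcal R+\beta/512$. By Markov's inequality,

$$\frac34\le\mathbb P_0\Big(\hat f(x)>\frac M2\Big)+\mathbb P_1\Big(\hat f(x)\le\frac M2\Big)\le\frac8{M^2}\Big(2\mathcal R+\frac\beta{512}\Big)=\frac{256\mathcal R}\beta+\frac14 .$$

Hence $\mathcal R\ge\beta/512$. ∎

## A.6 Choosing the cutoff at each test point

For bounded $N$, parts (b) and (c) hold for the zero predictor, whose risk is at most $\tau/p$. So let $N$ be large.

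**Proof of Theorem 4(b)** Let $K$ be the least odd integer with $K\ge\log_2N+5$. Run SGD with $\gamma=1/\tau$ on $K$ disjoint blocks of $n=\lfloor N/K\rfloor$ samples. For $\ell=0,\dots,L=\lceil\log_2N\rceil$, let $k_\ell=\#\{i:\lambda_i>\tau2^{-\ell}\}$. Then $k_0=0$ and $k_\ell\le2^\ell$.

At a test point $x$, let $\hat f_\ell$ be the median of the $K$ predictions $\langle\Pi_{k_\ell}\bar w_n,x\rangle$, and put

$$s_\ell^2=\frac{11\tau}n\langle x,H^{-1}\Pi_{k_\ell}x\rangle.$$

Start from $z_0=0$. Let $z_\ell$ be the point of $[\hat f_\ell-4s_\ell,\hat f_\ell+4s_\ell]$ nearest to $z_{\ell-1}$, and output $\hat f(x)=z_L$.

For the analysis, write

$$f^*=\langle w^*,x\rangle,\qquad f_\ell=\langle\Pi_{k_\ell}w^*,x\rangle,\qquad\Delta_\ell=(|\hat f_\ell-f_\ell|-4s_\ell)_+.$$

The $\ell$-th interval contains a point within $a_\ell=|f_\ell-f^*|+\Delta_\ell$ of $f^*$, and $z_\ell$ lies between that point and $z_{\ell-1}$. So $|z_\ell-f^*|$ is at most both $a_\ell+8s_\ell$ and $\max\{|z_{\ell-1}-f^*|,a_\ell\}$. It follows that

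$$|\hat f(x)-f^*|\le8s_\ell+\max_{j\ge\ell}a_j\qquad\text{for every }\ell.\tag{5}$$

Fix a group of type $(p,\mu)$ and a cutoff $k$. Take the largest $\ell\le L$ with $k_\ell\le k$. If $\ell<L$, then $\lambda_{k_\ell+1}\le2\lambda_{k+1}$, so $B_{k_\ell}\le2B_k$. If $\ell=L$, then $B_{k_\ell}\le\tau/(pN)$. Moreover $\mathbb E_{P_m}(f_j-f^*)^2\le B_{k_\ell}$ for $j\ge\ell$, and Lemma 2 gives $\mathbb E_{P_m}s_\ell^2\le22\tau(N/n)V_k$. Square (5), integrate and optimize over $k$. For every training set,

$$\mathbb E_{P_m}(\hat f-f^*)^2\lesssim\tau\log N\cdot\Phi(p,\mu)+\sum_j\mathbb E_{P_m}\Delta_j^2.\tag{6}$$

By (4) and Markov's inequality, each block misses $f_j$ by more than $us_j$ with probability at most $u^{-2}$. The median does so with probability at most $(2/u)^K$. Therefore

$$\mathbb E\Delta_j^2\le s_j^2\int_4^\infty2u(2/u)^K\,du\le s_j^2/N.$$

Coverage gives $\mathbb E_{P_m}s_j^2\le11\tau2^j/(pn)$, so

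$$\mathbb E\sum_j\mathbb E_{P_m}\Delta_j^2\le\frac{44\tau}{pn}\lesssim\frac{\tau\log N}{pN}.\tag{7}$$

Combine (6) and (7). ∎

**Proof of Theorem 4(c)** Define the seminorm $\|f\|_*^2=\sup\mathbb E_{P_m}f^2/\Phi(p,\mu)$, where the supremum is over all types and all groups of that type with $pP_m\le P$. Since $\Phi\ge1/(pN)$, we have $\|f\|_*^2\le N\,\mathbb E_Pf^2$.

Inequality (6) holds for all groups at once, so

$$\|\hat f-f^*\|_*^2\lesssim\tau\log N+N\sum_j\mathbb E_P\Delta_j^2.$$

By (7) with $P_m=P$ and $p=1$, this has expectation $\lesssim\tau\log N$.

From a countable dense subset of the unit ball, choose the first $\hat w$ that minimizes $\|\hat f-\langle\hat w,\cdot\rangle\|_*$ to within $1$. Then $\|\langle\hat w-w^*,\cdot\rangle\|_*\le2\|\hat f-f^*\|_*+1$, which proves the claim. ∎

**Proof of Theorem 4(d)** Let $P$ be uniform on orthonormal vectors $e_1,\dots,e_r$, where $r=\lceil4N/\log N\rceil\le N$. The whole population is a group with $\Phi\le2/r$. Each point $e_i$ is a group of share $1/r$ and spectrum $(1,0,\dots)$, with $\Phi\le2r/N$.

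Suppose that $\mathcal E_m\le A\Phi$ on all these groups in every Gaussian model, with $A\le\log N$. At $w^*=0$, some $i$ has $\mathbb E_0\hat f(e_i)^2\le2A/r$. The likelihood ratio of $w^*=e_i$ to $w^*=0$ has second moment

$$\big(1+(e-1)/r\big)^N\le\sqrt N.$$

By Cauchy–Schwarz, $(\mathbb E_{e_i}\hat f(e_i))^2\le2A\sqrt N/r\to0$. So for large $N$, the risk on the group $\{e_i\}$ at $w^*=e_i$ is at least $1/2$. Hence $A\ge N/(4r)\gtrsim\log N$. ∎
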